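\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\cS{\mathcal S}
\newcommand\cQ{\mathcal Q}
\newcommand\one{\mathbf 1}
\newcommand\be{\mathbf e}
\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{tr}}
\newcommand\re{\operatorname{Re}}
\newcommand\av[1]{\langle #1\rangle}

\title{Identifying rooted trees, rate matrices, and rate distributions
for the general Markov model with across-site rate variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the model of sequence evolution in which every edge of a rooted
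binary tree has its own unrestricted rate matrix, some sites are
invariable, and the others have rates drawn from an unknown member of a
$d$-parameter analytic family of distributions. We impose mild regularity
conditions on the family, which hold for the gamma, discrete gamma, and
free-rate families with at least two rate classes. For $\kappa\ge4$ states
and $n\ge4$ taxa with $d\le\kappa^{n-4}$, we prove that almost every choice
of parameters is determined by the joint distribution at the leaves. This
includes the location of the root, every rate matrix, and the rate
distribution, and there is no label swapping. Four taxa therefore suffice
for the continuous-time GM+$\Gamma$+I model of DNA evolution. For every
such family, the number of taxa we need is within four of the minimum
allowed by a parameter count. The proof recovers parameters from tangent
spaces to the model.
\end{abstract}

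\section{Introduction}

Substitution processes differ among the sites of a sequence, and also among
the lineages of a tree. Models allowing both kinds of variation have been
fitted to data for three decades, often with the aim of locating the root
\cite{YR95,Jay14,Han20}. Such an analysis can be statistically consistent
only if the parameters are identifiable, that is, determined by the
distribution of site patterns. Identifiability is well understood for
several models having one kind of variation, but much less is known when
both are present.

Variation among lineages is described by the general Markov (GM) model,
which places an arbitrary Markov matrix on each edge. Steel \cite{S94} and
Chang \cite{Chang} showed that its unrooted tree and numerical parameters
are generically identifiable, up to relabeling the states at internal
vertices. Its root is not identifiable, although Kaehler \cite{Kae17}
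recovered the root for a nonstationary strand-symmetric submodel. Allman
and Rhodes \cite{AR08} extended the results of Steel and Chang to the GM+I
model, which adds a class of invariable sites. They closed their paper by
pointing to more general rate variation as a goal beyond the reach of their
results.

Subsequent work on rate distributions has mostly assumed that a single
time-reversible (GTR) rate matrix governs the whole tree. Allman, An\'e, and
Rhodes \cite{AAR08} treated GTR+$\Gamma$, Chai and Housworth \cite{CH11}
treated generic parameters of GTR+$\Gamma$+I, and Mossel and Roch
\cite{MR13} handled nonparametric rate distributions on large trees. These
arguments use an eigenbasis common to all edges, which is lost once the
edges have different rate matrices. Even for reversible models, an overly
flexible rate distribution can conceal the tree \cite{SSH94}, and on three
taxa a finite-dimensional family can conceal edge lengths \cite{EW04}.

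Finite mixtures of unrelated GM classes are generically identifiable when
there are enough taxa, by a theorem of Rhodes and Sullivant \cite{RS12}
building on \cite{AR06}. This does not settle the question for rate
variation. Classes that differ only in speed form a null subset of such a
mixture model, and a gamma distribution has infinitely many classes.

\smallskip

In this paper we study the continuous-time general Markov model with
invariable sites and a rate distribution $\mu$, which we call GM+$\mu$+I.
The distribution $\mu$ is an unknown member of a $d$-parameter family. We
ask that the family be \emph{regular}: it must be analytic, have no
redundant parameters, and almost always contain two rates with irrational
ratio (Definition \ref{def:regular}). Our main result, Theorem
\ref{thm:main}, concerns rooted binary trees with
\[
\kappa\ge4\text{ states},\qquad n\ge 4\text{ taxa},\qquad d\le\kappa^{n-4}.
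\]
It says that, outside a set of parameters of measure zero, the distribution
of site patterns determines the rooted tree, the root distribution, the
rate matrix on every edge, the rate distribution, and the invariable site
parameters. To our knowledge this was not known even for gamma rates, on
any number of taxa.

The conclusion is stronger than the one that holds for GM or GM+I. In those
models one can move the root and permute hidden states without changing the
distribution. Rate variation removes both ambiguities.

\smallskip

Since the parameterization is not polynomial, we do not use phylogenetic
invariants. Instead we observe that if identifiability fails on a set of
positive measure, then two parameterizations cover a common open piece of
the model, and so have the same tangent spaces there. We show that a
tangent space determines eigenvectors of the rate matrices at two sibling
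leaves. Varying the corresponding eigenvalues then exposes a Laplace
transform, which separates the rate classes. Tangent spaces have also been
used, in a different way, to prove generic uniqueness of tensor
decompositions \cite{CO12}. From \cite{AR08} we take the device of
discarding the constant patterns to remove the invariable sites, and the
plan of finishing with the theorems of Steel and Chang.

\section{The GM+$\mu$+I Model}\label{sec:model}

Throughout, $\kappa\ge4$. Let $T$ be a \emph{rooted binary tree} on $n$
labeled leaves, so that the root and every other internal vertex have two
children. Its $2n-2$ edges are directed away from the root, and the two
edges at the root are called \emph{root edges}.

Distributions on $[\kappa]=\{1,\dots,\kappa\}$ are row vectors. We write $V$
for the space $\C^\kappa$ of row vectors, $\be_i$ for its standard basis,
$\one$ for the column of ones, and $V_0=\{v\in V: v\one=0\}$. Let $\cQ$ be
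the space of real $\kappa\times\kappa$ matrices $Q$ with $Q\one=0$, with the
off-diagonal entries as coordinates. A \emph{rate matrix} is an element of
$\cQ$ whose coordinates are non-negative.

Given a root distribution $\pi$ and a rate matrix $Q_e$ for each edge, a
site of rate $r$ has pattern distribution
\begin{equation}\label{eq:pr}
p(r)(i_1,\dots,i_n)=\sum_{(j_x)}\pi(j_{\rm root})
\prod_{e=(x\to y)}\exp(rQ_e)(j_x,j_y).
\end{equation}
The sum is over the assignments of states to vertices that agree with
$(i_1,\dots,i_n)$ at the leaves. Edge lengths are absorbed in the $Q_e$. If
$a$ is a leaf, $Q_a$ is the matrix on its pendant edge. The matrices on the
left and right root edges are denoted by $R$ and $S$. With
$\Pi=\diag(\pi)$, the array $p(r)$ depends on $\pi,R,S$ only through
\[
J(r)=e^{rR^\top}\Pi e^{rS},
\]
the joint distribution at the two children of the root.

\begin{defn}\label{def:regular}
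Let $\Theta\subseteq\R^d$, $d\ge0$, be open and connected. A family
$(\mu_\theta)_{\theta\in\Theta}$ of probability measures on $(0,\infty)$
with mean $1$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $L(\theta,z)=\int e^{zr}\,d\mu_\theta(r)$ extends
holomorphically to a neighborhood of $\Theta\times\{\re z\le0\}$ in
$\C^{d+1}$;
\item[(R2)] $\theta\mapsto\mu_\theta$ is one-to-one on some nonempty open
set;
\item[(R3)] for almost every $\theta$, the support of $\mu_\theta$ contains
two positive numbers with irrational ratio.
\end{enumerate}
\end{defn}

The gamma family, with $L=(1-z/\theta)^{-\theta}$, is regular with $d=1$.
So is Yang's discrete gamma family \cite{Y94} with any fixed number $m\ge2$
of classes. Indeed, its rates are distinct analytic functions of the shape
that tend to $1$ as the shape grows, so their ratios are not constant. The
\emph{free-rate} family, with $m\ge2$ arbitrary distinct rates and
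arbitrary positive weights, is regular with $d=2m-2$.

Fix a regular family. The parameter space $\cS_T$ consists of all
$s=(\delta,\pi_I,\pi,(Q_e),\theta)$, where $\delta\in[0,1]$ is the
proportion of invariable sites and $\pi_I$ is their state distribution. Its
dimension is
\begin{equation}\label{eq:dim}
N=(2n-2)\kappa(\kappa-1)+2\kappa-1+d .
\end{equation}
The joint distribution at the leaves is
\begin{equation}\label{eq:phi}
\phi_T(s)=\delta\diag(\pi_I)+(1-\delta)\int p(r)\,d\mu_\theta(r),
\end{equation}
where $\diag(\pi_I)$ is the $n$-dimensional diagonal array.

By (R1), the moments $m_k(\theta)=\partial_z^kL(\theta,0)$ are analytic,
are $O(C^kk!)$ locally uniformly, and determine $\mu_\theta$. Moreover,
$\phi_T$ extends analytically to a connected open neighborhood $\Omega_T$
of $\cS_T$ in $\R^N$. To see this, write each matrix exponential by Cauchy's
formula. The integral in \eqref{eq:phi} becomes a contour integral of
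$L(\theta,\sum_ez_e)$ against products of entries of the resolvents
$(z_eI-Q_e)^{-1}$, over contours close to the spectra. In particular, we
may evaluate $\phi_T$ at small matrices $Q_e\in\cQ$ whose entries have any
signs.

Finally, suppose $Q$ has positive coordinates and distinct eigenvalues.
Then
\begin{equation}\label{eq:eigen}
Q=\sum_{j=1}^{\kappa-1}\lambda_ju_jv_j ,
\end{equation}
where $\re\lambda_j<0$, the left eigenvectors $v_j$ form a basis of $V_0$,
and the right eigenvectors satisfy $v_ju_j=1$ and $v_ju_k=0$ for $j\ne k$.
The numbers $\lambda_j$ and the lines $\C u_j$ are local holomorphic
coordinates on $\cQ\otimes\C$. Hence a nonzero holomorphic function of them
cannot vanish on an open set of real $Q$.

\section{Model Identifiability}

We compare a given parameter choice with all others, on all rooted binary
trees with the same leaves.

\begin{defn}
Parameters $s\in\cS_T$ and $s'\in\cS_{T'}$ are \emph{equivalent} if $T=T'$,
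$\mu_\theta=\mu_{\theta'}$, and their remaining components are equal. We
call $s$ \emph{identifiable} if $\phi_{T'}(s')=\phi_T(s)$ implies that $s'$
is equivalent to $s$.
\end{defn}

Our aim is identifiability outside a set of Lebesgue measure zero. In the
proofs we say that a property of the points of a connected open set holds
\emph{generically} if it holds off the zero set of a nonzero analytic
function. Such a zero set is closed, nowhere dense, and null. For example,
vectors that depend analytically on a point are generically independent as
soon as they are independent somewhere. We also use the following
principle.

\begin{itemize}
\item[(G)] A property defined by polynomial equations and inequations in
finitely many analytic functions, possibly with quantifiers over complex
variables, either holds generically or fails generically.
\end{itemize}

Indeed, Chevalley's theorem eliminates the quantifiers, and each of the
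finitely many remaining polynomials gives an analytic function that is
either identically zero or generically nonzero.

\begin{defn}
A \emph{local coincidence} is an analytic diffeomorphism $\sigma:U\to U'$
between nonempty open subsets of the interiors of $\cS_T$ and $\cS_{T'}$,
such that $\phi_{T'}\circ\sigma=\phi_T$.
\end{defn}

\begin{lem}\label{lem:coincidence}
Suppose the differentials $d\phi_T$ and $d\phi_{T'}$ are generically
injective. Then for almost every $s\in\cS_T$, each $s'\in\cS_{T'}$ with
$\phi_{T'}(s')=\phi_T(s)$ equals $\sigma(s)$ for some local coincidence
$\sigma$.
\end{lem}

\begin{proof}
Let $\mathcal G$ and $\mathcal G'$ be the sets of interior points where the
differentials are injective. The set $\cS_{T'}\smallsetminus\mathcal G'$ is
null, so its image under the locally Lipschitz map $\phi_{T'}$ has
$N$-dimensional Hausdorff measure zero. Since $\phi_T$ is locally
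bi-Lipschitz on $\mathcal G$, the preimage of that image in $\mathcal G$ is
null. We may thus assume $s\in\mathcal G$ and $s'\in\mathcal G'$.

Cover $\mathcal G'$ by countably many open sets $W$, each embedded by
$\phi_{T'}$ as the zero set of an analytic map $g$ defined on an open set
$O\subseteq\R^{\kappa^n}$. On each component of
$\mathcal G\cap\phi_T^{-1}(O)$, the map $g\circ\phi_T$ vanishes either
identically or on a null set. Discard these countably many null sets. If
$s$ remains and $s'\in W$, then $g\circ\phi_T$ vanishes near $s$, and
$\sigma=(\phi_{T'}|_W)^{-1}\circ\phi_T$ is a local coincidence near $s$.
\end{proof}

It remains to prove that the differential is generically injective, and
that local coincidences are trivial. Dots will denote components of tangent
vectors and derivatives along them.

\section{Generic Local Identifiability}

We expand the model about the point where all rate matrices vanish. The
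different kinds of parameters first affect the distribution at different
orders, and this lets us separate them.

\begin{prop}\label{prop:local}
If $n\ge3$ and the family is regular with $d\le\kappa^{n-3}$, then
$d\phi_T$ is generically injective.
\end{prop}

\begin{proof}
\emph{Normalization.} Write $p(r)=\sum_kr^kP_k$, where $P_k$ is linear in
$\pi$ and homogeneous of degree $k$ in $Q=(Q_e)$. For $k\ge1$ put
$\bar m_k=m_k/m_2^{k-1}$. These are the moments of the measure obtained
from $\mu_\theta$ by dividing rates by $m_2$ and multiplying mass by $m_2$.
They determine that measure on $(0,\infty)$, and hence determine
$\mu_\theta$. We have $\bar m_1=\bar m_2=1$, and by the Cauchy--Schwarz
inequality $\bar m_3>1$ unless $\mu_\theta$ is a point mass.

Among the points of the open set in (R2) with $\bar m_3>1$, choose $\theta$
so that the differentials $d\bar m_k$ span a space of maximal dimension.
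This dimension is $d$, since otherwise the constant rank theorem gives a
curve on which $\mu_\theta$ is constant. Row reduction yields a basis
$\dot\theta_1,\dots,\dot\theta_d$ of $\R^d$ and integers
$3\le k_1<\dots<k_d$ such that the derivative of $\bar m_k$ along
$\dot\theta_j$ is $0$ for $k<k_j$ and $1$ for $k=k_j$.

We work modulo diagonal arrays, drop the condition that $\pi$ sum to $1$,
and set
\[
\psi(\pi,Q,\theta)=\sum_{k\ge1}\bar m_k(\theta)P_k(\pi,Q).
\]
Then $\phi_T\equiv\psi((1-\delta)\pi/m_2,\,m_2Q,\,\theta)$. If $d\psi$ is
injective at this point and $0<\delta<1$, a vector in the kernel of
$d\phi_T$ has $\dot\theta,\dot Q,\dot\delta,\dot\pi$ all zero, and then also
$\dot\pi_I=0$. As $\psi$ is linear in $\pi$, it suffices to show that
$d\psi$ is injective at $(\one^\top,\epsilon Q,\theta)$ for some $Q$ and
all small $\epsilon>0$.

\smallskip
\emph{Four families of tangent vectors.} We compute the limits of their
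images as $\epsilon\to0$, after dividing by suitable powers of $\epsilon$.
Let $\chi_{e,i,j}$ be the indicator of the pattern with state $j$ below $e$
and state $i$ elsewhere, so that
\[
P_1\equiv\sum_e\sum_{i\ne j}\pi(i)Q_e(i,j)\chi_{e,i,j}.
\]
\begin{enumerate}
\item[(a)] The coordinate directions of the $Q_e$, for $e$ other than the
left root edge, give the limits $\chi_{e,i,j}$. These
$(2n-3)\kappa(\kappa-1)$ patterns are distinct.

\item[(b)] For $h\in[\kappa]$, the vector field
\[
\partial_h=\pi(h)\frac{\partial}{\partial\pi(h)}
-\sum_e\sum_{j\ne h}Q_e(h,j)\frac{\partial}{\partial Q_e(h,j)}
\]
annihilates $P_1$. It gives the limit $\partial_hP_2$.

\item[(c)] The map $(\pi,R,S)\mapsto J(1)$ is a submersion at $R=S=0$. The
kernel of its differential therefore has dimension $\kappa(\kappa-1)$ for
small $\epsilon$, and converges to the space on which
\[
\Delta:=\dot R^\top+\dot S\text{ is diagonal},\qquad \dot\Pi=-\Delta .
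\]
Along that kernel $p(1)=\sum P_k$ is stationary, so
$d\psi\equiv\sum_{k\ge3}(\bar m_k-1)\,dP_k$. After division by
$(\bar m_3-1)\epsilon^2$, the limit is the derivative $\dot P_3$ in the
direction $(\dot R,\dot S)$, with $\pi$ held fixed.

\item[(d)] The direction $\dot\theta_j$ gives the limit $P_{k_j}$.
\end{enumerate}
The number of directions equals the dimension of the domain of $\psi$, so
it is enough to make these limits independent.

We may assume that the right root edge has at least two leaves below it.
Number the leaves so that leaf $1$ is below the left root edge and leaves
$2,3$ are below the right one. From now on we restrict all arrays to the
patterns $(i,j,l,x)$ in which the states $i,j,l$ at leaves $1,2,3$ are
distinct. Here $x$ lists the states at the other leaves. The limits in (a)
restrict to zero, so we need only make the restrictions of (b), (c), (d)
independent.

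Put matrices $F,G,Q_4,\dots,Q_n$ on the pendant edges of leaves
$2,\dots,n$, put $R,S$ on the root edges, and put $0$ on all other edges.
Let $x^{ih}$ be the pattern on leaves $4,\dots,n$ with state $i$ on the
left of the root and $h$ on the right. For $i\ne h$, define arrays $y_i$
and $z_{ih}$ by
\begin{align*}
y_i(i,j,l,x^{ii})&=F(i,j)G(i,l),\\
z_{ih}(i,h,l,x^{ih})&=G(h,l),\qquad z_{ih}(i,j,h,x^{ih})=F(h,j),
\end{align*}
with all other entries zero. We have
\[
J(r)=I+rC+r^2J^{(2)}+\cdots,\qquad C=R^\top+S,\qquad
J^{(2)}=\tfrac12\bigl(C^2+[C,S]\bigr).
\]
A retained pattern requires changes on both of the edges to leaves $2$ and
$3$ if the children of the root have the same state, and on at least one of
them otherwise. Collecting terms accordingly gives
\begin{equation}\label{eq:bc}
\partial_hP_2=-y_h-\sum_{i\ne h}C(i,h)z_{ih},\qquad
\dot P_3=\sum_h\Delta_hy_h+\sum_{i\ne h}\dot J^{(2)}(i,h)z_{ih},
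\end{equation}
where $\Delta_h=\Delta(h,h)$.

\smallskip
\emph{Choice of the root matrices.} We claim that for suitable $R,S$ the
$\kappa^2\times\kappa^2$ matrix of coefficients in \eqref{eq:bc} is
invertible. After eliminating the $y_h$, this means that the off-diagonal
entries of
\begin{equation}\label{eq:comm}
2\bigl(\dot J^{(2)}-C\Delta\bigr)=[\Delta,C+S]+[C,\dot S]
\end{equation}
vanish only when $\dot R=\dot S=0$.

Take distinct positive $c_2,\dots,c_\kappa$, and let
$c_1=-c_2-\dots-c_\kappa$. Let $S$ have first row $(c_1,\dots,c_\kappa)$ and
all other rows zero, and let $R^\top=\diag(c_1,\dots,c_\kappa)-S$. Then
$R,S\in\cQ$ and $C$ is diagonal. The $(i,h)$ entry of \eqref{eq:comm} is
\[
(\Delta_i-\Delta_h)S(i,h)+(c_i-c_h)\dot S(i,h).
\]
If these entries vanish, then all rows of $\dot S$ but the first are zero.
The column sums of $\dot S$ are the $\Delta_h$, so the first row is
$(\Delta_1,\dots,\Delta_\kappa)$, and $\sum\Delta_h=0$. The entries with
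$i=1$ now give $\Delta_h=c_h\Delta_1/(2c_h-c_1)$ for $h>1$. Thus every
$\Delta_h$ is a positive multiple of $\Delta_1$. Hence $\Delta=0$, and so
$\dot S=\dot R=0$.

The claim persists if $R,S$ are multiplied by any nonzero scalar, and we
may take that scalar as small as we like. By continuity, it remains to show
that
\begin{equation}\label{eq:list}
y_i,\quad z_{ih},\quad P_{k_1},\dots,P_{k_d}
\end{equation}
can be made independent when $R=S=0$.

\smallskip
\emph{Choice of the pendant matrices.} Call the patterns with state $i$ at
leaf $1$ the $i$th block. The arrays $y_i$ and $z_{ih}$ are supported in
this block. It suffices to find one choice of $F,G,Q_4,\dots,Q_n$ for which
$y_1$, the $z_{1h}$, and the $P_{k_j}$ are independent on the first block.
For then, by permuting states, the corresponding statement holds
generically on every block, and this makes \eqref{eq:list} independent.

Let the nonzero coordinates of $F$ and $G$ be
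\[
F(1,2)=2,\quad F(2,3)=1,\qquad G(1,4)=G(2,3)=1,\quad G(h,2)=1\ \ (h\ge3).
\]
On leaves $1,2,3$, the support of $y_1$ is $\{(1,2,4)\}$, that of $z_{12}$
is $\{(1,2,3),(1,3,2)\}$, and that of $z_{1h}$ for $h\ge3$ is
$\{(1,h,2)\}$. These arrays are independent, and they vanish at every
pattern $(1,3,4,x)$. At such patterns,
\[
p(r)(1,3,4,x)=g(r)\prod_{a=4}^n e^{rQ_a}(1,x_a),\qquad
g(r)=re^{-r}(1-e^{-r})^2 .
\]
Since $-g(-r)=re^r(e^r-1)^2$, the Taylor coefficient $g_k$ of $g$ is nonzero
exactly when $k\ge3$.

For $a\ge4$, let $Q_a$ have right eigenvectors
$\one,\one+\be_2^\top,\dots,\one+\be_\kappa^\top$, with respective
eigenvalues $tj\kappa^{a-4}$, $j=0,\dots,\kappa-1$. Contracting with these
eigenvectors gives linear functionals whose values on $p(r)$ are
$g(r)e^{tqr}$, for $q=0,\dots,\kappa^{n-3}-1$. Apply the first $d$ of them
to $P_{k_1},\dots,P_{k_d}$. We obtain the matrix whose $(j,q)$ entry is the
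coefficient of $r^{k_j}$ in $g(r)e^{tqr}$.

If $d\ge1$, expand its determinant along the column $q=0$. The highest
power of $t$ comes only from the term $j=1$, and has coefficient
\[
g_{k_1}\,g_3^{\,d-1}\,
\det\left(\frac{q^{k_j-3}}{(k_j-3)!}\right)_{2\le j\le d,\ 1\le q\le d-1}.
\]
A generalized Vandermonde determinant with distinct positive nodes is
nonzero, by Descartes' rule of signs. So for large $t$ the $P_{k_j}$ are
independent on the patterns $(1,3,4,x)$, which completes the proof.
\end{proof}

\section{Recovering the Rate Distribution}

In this section the family is regular, $n\ge4$, and $d\le\kappa^{n-4}$.
Choose sibling leaves $a,b$ of $T$. Deleting them leaves a rooted binary
tree $T^-$ with $n-1$ leaves, one of which is their parent. Proposition
\ref{prop:local} applies to $T^-$.

Let $s^-$ denote the parameters on $T^-$. Let $q(r)$ be the array
\eqref{eq:pr} for $T^-$, and $q(r)(i,\cdot)$ its slice with state $i$ at
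the new leaf. For a function $f(r)$ whose values are column vectors, put
\[
\av f=(1-\delta)\int\sum_i f_i(r)\,q(r)(i,\cdot)\,d\mu_\theta(r)
\ \in V^{\otimes(n-2)} .
\]
We write $h_k(i)=\av{r^k\be_i^\top}$, and use $\circ$ for the entrywise
product of vectors.

\begin{lem}\label{lem:indep}
\begin{enumerate}
\item For generic $s^-$, the $2\kappa$ arrays $h_1(i),h_2(i)$,
$i\in[\kappa]$, are independent.
\item For generic $(s^-,\lambda,\nu,u,w)$, where $\re\lambda,\re\nu<0$ and
$u,w$ are complex columns, the following seven arrays are independent:
\begin{gather*}
\av{re^{(\lambda+\nu)r}u\circ w},\qquad
\av{(e^{\lambda r}-1)\one},\qquad \av{(e^{\nu r}-1)\one},\\
\av{re^{\lambda r}u},\qquad \av{e^{\lambda r}(e^{\nu r}-1)u},\qquad
\av{re^{\nu r}w},\qquad \av{e^{\nu r}(e^{\lambda r}-1)w}.
\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
The arrays are analytic in all the variables, so one example suffices. Take
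$\delta<1$, $\pi$ positive, and $\mu_\theta$ not a point mass. Put the
matrix $\kappa^{-1}\one\one^\top-I$ on one pendant edge other than that of
the new leaf, and $0$ on all other edges. Then
\[
q(r)(i,\cdot)=\pi(i)\,\be_i^{\otimes(n-3)}\otimes
\bigl(\kappa^{-1}\one^\top+e^{-r}(\be_i-\kappa^{-1}\one^\top)\bigr).
\]
As $n\ge4$, we have $\av f=0$ exactly when every component of $f$ is
orthogonal to $1$ and $e^{-r}$ in $L^2(\mu_\theta)$.

Suppose $f_1,f_2$ are continuous real functions on $(0,\infty)$, with $f_1$
nowhere zero and $f_2/f_1$ strictly monotone. Then no nontrivial real
combination $g$ of them is orthogonal to both $1$ and $e^{-r}$. This is
clear if $g$ has no zero. Otherwise $g$ has a single zero $r_0$, where it
changes sign, and $g(r)(e^{-r}-e^{-r_0})$ has one strict sign for
$r\ne r_0$.

The pair $r,r^2$ proves (1). For (2), take $\lambda=-1$, $\nu=-2$, and real
$u,w$ such that $\one,u,w,u\circ w$ are independent, which is possible
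because $\kappa\ge4$. A relation among the seven arrays splits into one
relation for each of these four vectors. The vector $u\circ w$ carries a
single positive function. Each of the others carries a pair of functions
with strictly monotone ratio. Hence the relation is trivial.
\end{proof}

We now show that the tangent space to the model determines the left
eigenvectors of $Q_a$ in $V_0$. All tangent spaces are complexified. For
nonzero $v\in V_0$, let
\[
K_v=\{\xi\in\C^N:\ d\phi_T(\xi)\in v\otimes V^{\otimes(n-1)}\},
\]
where $v$ lies in the factor of the leaf $a$. Let $E_v$ be the
$\kappa$-dimensional space of tangent vectors with $\dot Q_a=xv$ for a
column $x$, and with all other components zero. If $vQ_a=\lambda v$, the
derivative of $e^{rQ_a}$ in the direction $xv$ is
\begin{equation}\label{eq:duhamel}
\left(\int_0^re^{tQ_a}x\,e^{(r-t)\lambda}\,dt\right)v .
\end{equation}
So in this case $E_v\subseteq K_v$. This inclusion holds at any leaf of any
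tree.

\begin{prop}[Recovery of eigenvectors]\label{prop:kernel}
For generic $s$, the following holds for every nonzero $v\in V_0$. If $v$
is a left eigenvector of $Q_a$, then $K_v=E_v$. Otherwise $\dim K_v\le2$.
\end{prop}

\begin{proof}
Write $s=(s^\circ,Q_a)$. Regard arrays as $\kappa^{n-1}\times\kappa$
matrices, with columns indexed by the state at $a$. Then
$p(r)=p^\circ(r)e^{rQ_a}$, where $p^\circ(r)$ is the array for $Q_a=0$. For
small $Q_a$,
\begin{equation}\label{eq:series}
\phi_T=\Phi_0+\sum_{k\ge1}\frac1{k!}\Phi_kQ_a^k,\qquad
\Phi_k=(1-\delta)\int r^kp^\circ(r)\,d\mu_\theta\quad(k\ge1),
\end{equation}
and all the $\Phi_k$ depend only on $s^\circ$. For a Hermitian orthonormal
pair $v,\tilde v$ in $V_0$, consider the linear map
\[
\Lambda_{v,\tilde v}(\xi^\circ,Y,x)=
d\Phi_0(\xi^\circ)+\Phi_1Y+\Phi_2\,x\tilde v\pmod v .
\]
Here $\xi^\circ$ is a tangent vector at $s^\circ$, $x$ is a column, the
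rows of $Y$ lie in $V_0$ and are orthogonal to $v$, and each row of the
result is taken modulo $\C v$.

\smallskip
\emph{Claim. For $s^\circ$ in a nonempty open set, every
$\Lambda_{v,\tilde v}$ has kernel of dimension at most $2$, and for some
$v$ its restriction to $x=0$ is injective.}

\smallskip
The orthonormal pairs form a compact set, so these conditions are open in
$s^\circ$. We check them at $Q_b=0$, with $s^-$ satisfying Proposition
\ref{prop:local} and Lemma \ref{lem:indep}(1). Write $\xi^\circ=(\xi^-,X)$,
where $X=\dot Q_b$. Before reduction modulo $v$, the slice of the image
with state $j$ at $b$ is
\begin{equation}\label{eq:slice}
\be_j\otimes d\phi_{T^-}(\xi^-)(j,\cdot)+\sum_iX(i,j)\,\be_i\otimes h_1(i)
+Y(j,\cdot)\otimes h_1(j)+x_j\tilde v\otimes h_2(j).
\end{equation}
For an element of the kernel, every such slice lies in
$v\otimes V^{\otimes(n-2)}$.

Given $i\ne j$, apply to the second factor a functional that is $1$ on
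$h_1(i)$ and $0$ on the other arrays of Lemma \ref{lem:indep}(1). We find
$X(i,j)\be_i\in\C\be_j+\C v$. Hence $X(i,j)=0$ unless $v$ is proportional
to $\be_i-\be_j$. This confines $X$ to a space of dimension at most $2$,
and forces $X=0$ for all but finitely many lines $\C v$.

Suppose $X=0$. Summing \eqref{eq:slice} over the state at $a$ gives
$d\phi_{T^-}(\xi^-)=0$, so $\xi^-=0$. The independence of $h_1(j)$ and
$h_2(j)$ then gives $Y=0$ and $x=0$. This proves the claim.

\smallskip
Fix $s^\circ$ as in the claim. The restriction to $x=0$ is injective for
$v$ in a nonempty Zariski open set of lines. Take a generic $Q\in\cQ$, so
that $Q$ has distinct eigenvalues and its left eigenvectors in $V_0$ lie in
this set. We show that the proposition holds at $(s^\circ,\epsilon Q)$ for
all small $\epsilon>0$. For a unit vector $v$, write $\dot Q_a=Y+xv$. Then
$K_v$ is the kernel of $d\phi_T$ modulo $v$, viewed as a function of
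$(\xi^\circ,Y,x)$.

If $v$ spans one of the finitely many eigenlines, this map vanishes on
$E_v$. Its restriction to $x=0$ converges to an injective map as
$\epsilon\to0$. So $K_v=E_v$ for small $\epsilon$.

Otherwise $vQ=\lambda v+\tau\tilde v$, with $\tau>0$ and $v,\tilde v$
orthonormal in $V_0$. Then
\[
vQ^j=\lambda^jv+\tau\tilde v\sum_{l=0}^{j-1}\lambda^lQ^{j-1-l}.
\]
The derivative of $Q_a^k$ in the direction $xv$ is
$\epsilon^{k-1}\sum_{i+j=k-1}Q^ixvQ^j$. By \eqref{eq:series}, the image of
this direction modulo $v$ is therefore
\[
\tfrac12\tau\epsilon\bigl(\Phi_2\,x\tilde v+O(\epsilon|x|)\bigr),
\]
with an error bound that does not depend on $v$. After rescaling $x$, our
map differs from $\Lambda_{v,\tilde v}$ by $O(\epsilon)$, uniformly in $v$.
By compactness, for small $\epsilon$ we have $\dim K_v\le2$ for all such
$v$.

Thus the conclusion holds on an initial segment of almost every ray
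$\{(s^\circ,\epsilon Q):\epsilon>0\}$, with $s^\circ$ in an open set. By
Fubini's theorem, the set where it holds is not null. Principle (G),
applied to the entries of $Q_a$ and $d\phi_T$, shows that it holds
generically.
\end{proof}

In the following arguments primes denote the parameters $\sigma(s)$ and
quantities computed from them. We repeatedly shrink the domain of $\sigma$
to a smaller open box. Since $\sigma$ is a diffeomorphism, this allows us
to impose generic conditions on both $s$ and $\sigma(s)$.

\begin{prop}[Separation of the rate classes]\label{prop:separate}
Let $\sigma$ be a local coincidence. On a nonempty open subset of its
domain,
\[
\delta'=\delta,\qquad \pi_I'=\pi_I,\qquad \mu_{\theta'}=\mu_\theta,
\]
and $p'(r)=p(r)$ for every $r>0$ in the support of $\mu_\theta$.
\end{prop}

\begin{proof}
Shrink the domain so that Proposition \ref{prop:kernel} holds at both $a$
and $b$, and so that each of $Q_a,Q_b,Q_a',Q_b'$ has distinct eigenvalues.
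By the remark following \eqref{eq:eigen}, we may also assume that Lemma
\ref{lem:indep}(2) holds for all eigenpairs $(\lambda,u)$ of $Q_a$ and
$(\nu,w)$ of $Q_b$ with nonzero eigenvalues, and that these vectors have no
zero entries.

\smallskip
\emph{Left eigenvectors.} Let $v\in V_0$ be a left eigenvector of $Q_a'$.
Then $d\sigma^{-1}(E_v')$ is a subspace of $K_v$ of dimension $\kappa>2$.
So $v$ is an eigenvector of $Q_a$, and $d\sigma(E_v)=E_v'$. As $v$ varies,
these spaces span all the directions in which only $Q_a$ changes. It follows
that \emph{the only component of $\sigma$ that depends on $Q_a$ is $Q_a'$}.
Also, in the decompositions \eqref{eq:eigen} of $Q_a$ and $Q_a'$ we may
take $v_j'=v_j$, and then $u_j'-u_j\in\C\one$. The same statements hold at
$b$.

\smallskip
\emph{Right eigenvectors.} Fix $j$ and drop it from the notation, writing
$u'=u+\beta\one$. Let $\xi_a$ be the preimage under $d\sigma$ of the
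direction $\dot Q_a'=u'v$, which changes only the eigenvalue $\lambda'$.
Then $\xi_a$ has $\dot Q_a=xv$ for some $x$. The lines $\C v_k$ are common
to $Q_a$ and $Q_a'$ throughout the domain, so they are stationary along
$\xi_a$. This gives $v_kx=0$ for $k\ne j$. Hence
$x=\alpha u+\lambda\zeta\one$ for scalars $\alpha,\zeta$, not both zero. By
\eqref{eq:duhamel}, the derivative of $e^{rQ_a}$ along $\xi_a$ is
\[
\bigl(\alpha re^{\lambda r}u+\zeta(e^{\lambda r}-1)\one\bigr)v .
\]
In the same way, an eigenpair $(\nu,w)$ of $Q_b$, with $w'=w+\gamma\one$,
gives a vector $\xi_b$ and scalars $\tilde\alpha,\tilde\zeta$.

Contract $d\phi_T(\xi_a)$ and $d\phi_T(\xi_b)$ with $u'$ at $a$ and $w'$ at
$b$. The two results are equal. Indeed, in the primed parameterization the
contracted array depends on $\lambda'$ and $\nu'$ only through
$\lambda'+\nu'$, whether or not $a,b$ are siblings in $T'$. In the unprimed
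parameterization this equality reads
\begin{multline*}
\bigl\langle(\alpha re^{\lambda r}u+\zeta(e^{\lambda r}-1)\one)
\circ(e^{\nu r}w+\gamma\one)\bigr\rangle\\
=\bigl\langle(e^{\lambda r}u+\beta\one)\circ
(\tilde\alpha re^{\nu r}w+\tilde\zeta(e^{\nu r}-1)\one)\bigr\rangle .
\end{multline*}
Expanding and using Lemma \ref{lem:indep}(2), we find
$\zeta=\tilde\zeta=0$, $\alpha=\tilde\alpha$, and
$\alpha\gamma=\tilde\alpha\beta=0$. So $\alpha\ne0$ and $\beta=\gamma=0$.

The two eigenpairs were arbitrary. Thus $u_j'=u_j$ for every $j$, and there
is a single function $\alpha$ such that $d\sigma$ takes $\dot Q_a=u_jv_j$
to $\dot Q_a'=\alpha^{-1}u_jv_j$ for every $j$, and likewise at $b$. Since
$Q_a'$ does not depend on $Q_b$, neither does $\alpha$. By symmetry,
$\alpha$ does not depend on $Q_a$. Finally, $\alpha$ is real, because
$E=\sum_ju_jv_j$ is a real matrix.

\smallskip
\emph{The Laplace transform.} We have shown that for small real $t$,
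replacing $Q_a$ by $Q_a-tE$ replaces $Q_a'$ by $Q_a'-(t/\alpha)E$, and
changes no other parameter. Let $\mu=\mu_\theta$, and let $\hat\mu$ be the
law of $r/\alpha$ when $r$ has law $\mu_{\theta'}$. Contracting the common
distribution with $u_j$ at $a$ gives
\begin{multline*}
\delta\diag(\pi_I)u_j+(1-\delta)\int e^{-tr}e^{\lambda_jr}p^\circ(r)u_j\,d\mu\\
=\delta'\diag(\pi_I')u_j+
(1-\delta')\int e^{-tr}e^{\alpha\lambda_j'r}{p'}^{\circ}(\alpha r)u_j\,d\hat\mu .
\end{multline*}
Both sides are Laplace transforms of finite vector-valued measures on $\R$,
converging for $t$ near $0$. So the measures are equal. Their atoms at $0$
give $\delta\pi_I=\delta'\pi_I'$, and hence $\delta=\delta'$ and
$\pi_I=\pi_I'$.

The matrices $p^\circ$ and ${p'}^{\circ}$ have rank $\kappa$, since at a
fixed rate the joint distribution of any two leaves is nonsingular. The
measures therefore have nonzero mass on $(0,\infty)$, which forces
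$\alpha>0$. On that interval,
\begin{equation}\label{eq:measures}
e^{\lambda_jr}p^\circ(r)u_j\,d\mu(r)=
e^{\alpha\lambda_j'r}{p'}^{\circ}(\alpha r)u_j\,d\hat\mu(r).
\end{equation}
Both densities are continuous and nowhere zero. So $\mu$ and $\hat\mu$ have
the same support, and on it $p^\circ(r)u_j$ and ${p'}^{\circ}(\alpha r)u_j$
are proportional.

Now vary $Q_a$. The line $\C u_j$ runs through a Zariski dense set, while
$p^\circ,{p'}^{\circ},\alpha,\mu,\hat\mu$ stay fixed. Two injective linear
maps whose values are everywhere proportional differ by a scalar factor.
Since the entries of each of our matrices sum to $1$, we obtain
$p^\circ(r)={p'}^{\circ}(\alpha r)$ on the support.

Equation \eqref{eq:measures} now says
$d\hat\mu=e^{(\lambda_j-\alpha\lambda_j')r}d\mu$. Taking absolute values
gives $d\hat\mu=e^{cr}d\mu$ with $c$ real. Both are probability measures on
$(0,\infty)$, so $c=0$ and $\hat\mu=\mu$. Comparing means gives $\alpha=1$,
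so $\mu_{\theta'}=\mu$. Moreover $e^{\lambda_jr}=e^{\lambda_j'r}$ on the
support, for every $j$. Hence $e^{rQ_a}=e^{rQ_a'}$ and $p(r)=p'(r)$ there.
\end{proof}

\section{Generic Identifiability for the GM+$\mu$+I Model}

Each rate class is a GM distribution, so we can apply the following result.

\begin{thm}[Steel \cite{S94}, Chang \cite{Chang}]\label{thm:SC}
Suppose two GM models on rooted binary trees have positive root
distributions and positive nonsingular Markov matrices, and give the same
distribution at the leaves. Then the unrooted trees obtained by suppressing
the roots are equal. After the states are suitably permuted at each
internal vertex of this unrooted tree in one model, both models give the
same joint distribution at the two ends of each of its edges.
\end{thm}

Two rate classes are enough to remove the remaining ambiguities. Fix
$0<r_1<r_2$ with irrational ratio. We use three elementary facts.

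\begin{enumerate}
\item[(F1)] If $e^{r_kA}=e^{r_kB}$ for $k=1,2$, then $A=B$. For
$e^{rA}=e^{rB}$ on the dense group $\mathbb Zr_1+\mathbb Zr_2$.

\item[(F2)] If the $\lambda_j$ are independent variables, the functions
$e^{r_k\lambda_j}$ are algebraically independent, since distinct monomials
in them are distinct exponentials. Now suppose a polynomial identity holds
for $(e^{r_1Q},e^{r_2Q})$, for $Q$ in an open subset of $\cQ$. It extends
to all complex $Q$, and the nonunit eigenvalues of the two matrices may
then be assigned independently. So it holds for $(M,I)$ and $(I,M)$
whenever $M$ is a diagonalizable Markov matrix, and by continuity for every
Markov matrix $M$.

\item[(F3)] A Markov matrix $M$ that commutes with all Markov matrices is
$I$. For $\one\be_iM=M\one\be_i=\one\be_i$ for each $i$.
\end{enumerate}

\begin{prop}[Recovery of the rooted tree]\label{prop:tree}
Let $\sigma$ be an analytic diffeomorphism between nonempty open sets of
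parameters $(\pi,(Q_e))$ on $T$ and $T'$, such that $p'(r_k)=p(r_k)$ for
$k=1,2$. Then $T'=T$. On a nonempty open set, $Q_e'=Q_e$ for all edges
other than the root edges, and $J'(r_k)=J(r_k)$ for $k=1,2$.
\end{prop}

\begin{proof}
Apply Theorem \ref{thm:SC} at both rates. The unrooted trees agree. Each of
the finitely many choices of permutations is valid on a closed set, so
after shrinking we may assume that the permutations are constant.

Suppose the edge of the unrooted tree that contains the root of $T$ does
not contain the root of $T'$. It is then an edge of $T'$, and its
transition matrices in $T'$ at the two rates commute. Put $M_k=e^{r_kR}$
and $N_k=e^{r_kS}$. After interchanging $R$ and $S$ if necessary, those
transition matrices are
\[
\Sigma_k\diag(\pi M_k)^{-1}M_k^\top\Pi N_k\,\tilde\Sigma_k,\qquad k=1,2,
\]
for fixed permutation matrices $\Sigma_k,\tilde\Sigma_k$. By (F2), they
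still commute when we substitute $(M_1,M_2)=(M,I)$ and $(N_1,N_2)=(I,M^*)$,
where $M$ is a positive Markov matrix and $M^*$ is any Markov matrix. The
first matrix is then positive, and the second is an arbitrary Markov
matrix. This contradicts (F3), so $T'=T$.

We now work upward from the leaves, where there are no permutations. Let
$e=(x\to y)$ be a non-root edge, and suppose both permutations at $y$ are
trivial. Then $e^{r_kQ_e'}=\Sigma_ke^{r_kQ_e}$, where $\Sigma_1,\Sigma_2$
come from the permutations at $x$. These two matrices commute. By (F2),
$\Sigma_1$ commutes with $\Sigma_2M$ for every Markov matrix $M$, so
$\Sigma_1=I$ by (F3). Similarly $\Sigma_2=I$. Thus all the permutations are
trivial, and (F1) completes the proof.
\end{proof}

Only the parameters at the root remain. For them we return to tangent
spaces.

\begin{prop}[Recovery of the root parameters]\label{prop:root}
Let $\sigma$ be an analytic diffeomorphism between nonempty open sets of
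parameters $(\pi,R,S)$, such that $J'(r_k)=J(r_k)$ for $k=1,2$. Then
$\sigma$ has a fixed point.
\end{prop}

\begin{proof}
Write $M_k=e^{r_kR}$, $N_k=e^{r_kS}$, and $J_k=M_k^\top\Pi N_k$. The space
of tangent vectors $(\dot J_1,\dot J_2)$ is the same for the primed and
unprimed parameters.

\smallskip
\emph{The root distribution.} Let $\mathcal Y$ be the space of pairs of
matrices $(Y_1,Y_2)$ such that $\sum_k\tr(Y_kJ_k)=0$, and
$\sum_k\tr(Y_k\dot J_k)=0$ for every tangent vector. It is common to the
two parameterizations, and
\[
\dim\mathcal Y\ge2\kappa^2-2\kappa(\kappa-1)-\kappa=\kappa .
\]
For such a pair, put $Z_k=N_kY_kM_k^\top$ and $Z=Z_1+Z_2$. The first
condition and the variations of $\pi$ show that $Z$ has zero diagonal.

For $X\in\cQ$, the variation $\dot S=[X,S]$ has $\dot N_k=[X,N_k]$. It
gives
\[
\tr\bigl((Z\Pi-W)X\bigr)=0,\qquad W=Y_1J_1+Y_2J_2 .
\]
As $X$ is arbitrary, all rows of $Z\Pi-W$ are equal. The same argument for
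$R$ shows that all rows of $Z^\top\Pi-\tilde W$ are equal, where
$\tilde W=\sum_kY_k^\top J_k^\top$. Since $Z$ has zero diagonal,
\begin{equation}\label{eq:ratio}
\pi(j)Z(i,j)=W(i,j)-W(j,j),\qquad
\pi(i)Z(i,j)=\tilde W(j,i)-\tilde W(i,i).
\end{equation}
The right sides are common to the two parameterizations. So
$\pi'(i)/\pi'(j)=\pi(i)/\pi(j)$, provided some element of $\mathcal Y$ has
$Z(i,j)\ne0$.

To see that such an element exists generically, suppose $Z=0$. Then for
every $\dot S$,
\[
\tr\bigl(Z_1\Pi(\dot N_1N_1^{-1}-\dot N_2N_2^{-1})\bigr)=0 .
\]
The endomorphism $\dot S\mapsto\dot N_1N_1^{-1}-\dot N_2N_2^{-1}$ of $\cQ$
is multiplication by $r_1-r_2$ when $S=0$, so it is generically invertible.
Hence the rows of $Z_1$ are equal, and by symmetry so are its columns. The
elements with $Z=0$ thus form a space of dimension at most $1<\kappa$.

So generically some element of $\mathcal Y$ has $Z\ne0$. By (G), there is
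then one pair $i\ne j$ for which generically some element has
$Z(i,j)\ne0$. Permuting the states shows that this is true for every pair
$i\ne j$. After shrinking, \eqref{eq:ratio} gives $\pi'=\pi$. We fix $\pi$,
so that $\sigma$ restricts to a local diffeomorphism in $(R,S)$.

\smallskip
\emph{A change of coordinates.} Write $\Pi-\pi^\top\pi=\Gamma^\top\Gamma$,
where the rows of the real matrix $\Gamma$ form a basis of $V_0$. Define
square matrices $A,B$ and row vectors $a_k,b_k$, all of size $\kappa-1$, by
\[
\Gamma R=A^\top\Gamma,\quad \Gamma S=B\Gamma,\quad
\pi M_k=\pi+a_k\Gamma,\quad \pi N_k=\pi+b_k\Gamma .
\]
The marginals of $J_k$ are $\pi M_k$ and $\pi N_k$, and
$J_k-(\pi M_k)^\top\pi N_k=\Gamma^\top H_k\Gamma$, where
\[
H_k=e^{r_kA}e^{r_kB}.
\]
So the data $(J_1,J_2)$ are equivalent to $(a_k,b_k,H_k)_{k=1,2}$.

If $\pi R=\rho\Gamma$, then $a_k=\rho\,(e^{r_kA^\top}-I)(A^\top)^{-1}$, and
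there is a similar formula for $b_k$. The eigenvalues of $A$ and $B$ have
negative real parts. Hence $(A,B,a_1,b_1)$ are coordinates for $(R,S)$, and
\begin{equation}\label{eq:f}
a_2=a_1f(A^\top),\qquad b_2=b_1f(B),\qquad
f(z)=\frac{e^{r_2z}-1}{e^{r_1z}-1}.
\end{equation}

\smallskip
\emph{The differential of $(A,B)\mapsto(H_1,H_2)$.} We claim that its
kernel is generically spanned by $(I,-I)$. That vector is always in the
kernel, so we need one point where the kernel has dimension $1$.

Choose two real orthonormal bases, no vector of the first being orthogonal
to a vector of the second. Let $A$ be diagonal in the first basis and $B$
in the second, each with distinct eigenvalues. Write
\[
\dot A=[X,A]+A^\flat,\qquad \dot B=[Y,B]+B^\flat,
\]
where, in the respective bases, $A^\flat,B^\flat$ are diagonal and $X,Y$
have zero diagonal. With $A_k=e^{r_kA}$ and $B_k=e^{r_kB}$,
\[
\dot H_k=[X,A_k]B_k+A_k[Y,B_k]+r_kA_kDB_k,\qquad D=A^\flat+B^\flat .
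\]
This is a linear map of $(X,Y,A^\flat,B^\flat)$ whose coefficients are
polynomials in the eigenvalues of the $A_k$ and $B_k$. By (F2), we may
bound its generic rank from below by assigning these eigenvalues
independently. Take $A_1=B_2=I$, and let each of $A_2,B_1$ have distinct
positive eigenvalues. The kernel is then given by
\[
[Y,B_1]+r_1DB_1=0,\qquad [X,A_2]+r_2A_2D=0 .
\]
These equations show that $D$ has zero diagonal in both bases. Thus
$\tr D^2=\tr(DA^\flat)+\tr(DB^\flat)=0$. As $D$ is real and symmetric,
$D=0$. It follows that $X=Y=0$, and that $A^\flat=-B^\flat$ is diagonal in
both bases, hence scalar. This proves the claim.

\smallskip
\emph{The root matrices.} At a generic point, consider a tangent vector
with $\dot H_k=0$ and $\dot b_k=0$ for $k=1,2$. By the claim,
$(\dot A,\dot B)=c(I,-I)$. Then \eqref{eq:f} gives
$c\,b_1\frac{df}{dz}(B)=0$, so $c=0$. Therefore
$\dot a_2=\dot a_1f(A^\top)$.

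In the primed parameterization, varying $a_1$ alone gives a tangent vector
of this kind, with $\dot a_1$ arbitrary and
$\dot a_2=\dot a_1f({A'}^\top)$. Hence $f(A')=f(A)$. By symmetry,
$f(B')=f(B)$.

Generically $f(A)$ and $f(B)$ each have distinct eigenvalues. So $A'$
commutes with $A$, and $B'$ with $B$. The equalities $H_k'=H_k$ become
$e^{r_k(A-A')}=e^{r_k(B'-B)}$, and (F1) gives $A-A'=B'-B$. This matrix
commutes with the generic pair $A,B$, so it equals $cI$ for a real analytic
function $c$. We have
\[
f(A-cI)=f(A),\qquad f(B+cI)=f(B).
\]
For a given $A$, the first equation allows only countably many values of
$c$. So $c$ does not depend on $B$, and likewise it does not depend on $A$.
Fixing $a_1,b_1$ and varying $A$, we conclude that $f(z-c)=f(z)$
identically. But $f(z)\sim e^{(r_2-r_1)z}$ as $z\to+\infty$, so $c=0$. All
the coordinates $(A,B,a_1,b_1)$ now agree, and hence $R'=R$ and $S'=S$.
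\end{proof}

Combining the propositions gives the main theorem.

\begin{thm}\label{thm:main}
Let $\kappa\ge4$ and $n\ge4$, and let $(\mu_\theta)$ be a regular family
with $d\le\kappa^{n-4}$ parameters. Let $T$ be a rooted binary tree on $n$
taxa. For almost every $(\pi,(Q_e),\theta)$, the following holds for every
$\delta\in[0,1)$ and every $\pi_I$.

If $T'$ is any rooted binary tree on the same taxa, and $s'\in\cS_{T'}$ is
any parameter choice with $\phi_{T'}(s')=\phi_T(s)$, then
\begin{equation}\label{eq:conclusion}
T'=T,\qquad \pi'=\pi,\qquad Q_e'=Q_e\text{ for every edge }e,\qquad
\mu_{\theta'}=\mu_\theta,
\end{equation}
and also $\delta'=\delta$ and $\delta'\pi_I'=\delta\pi_I$. Furthermore,
\eqref{eq:conclusion} already follows if the two distributions agree after
conditioning on the pattern being nonconstant.
\end{thm}

\begin{proof}
Let $\sigma$ be a local coincidence. Shrink its domain so that Proposition
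\ref{prop:separate} holds. By Proposition \ref{prop:local}, we may also
assume that its image lies in a box on which $\phi_{T'}$ is injective. On
that box $\mu_{\theta'}$ determines $\theta'$.

Fix $\delta$, $\pi_I$, and a value of $\theta$ as in (R3), and choose
$r_1<r_2$ in the support of $\mu_\theta$ with irrational ratio. Then
$\delta',\pi_I',\theta'$ are fixed too. So $\sigma$ restricts to a
diffeomorphism as in Proposition \ref{prop:tree}, and $T'=T$. Shrinking as
in that proposition and fixing the matrices on the non-root edges, we
obtain a diffeomorphism as in Proposition \ref{prop:root}. Hence there is a
point $s$ at which $\sigma(s)$ is equivalent to $s$.

This argument applies to every open subset of the original domain, so such
points are dense. By the continuity of $\sigma$ and $L$, every point is of
this kind. Lemma \ref{lem:coincidence}, applied to each of the finitely
many trees $T'$, now shows that almost every $s\in\cS_T$ is identifiable.

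By Fubini's theorem, almost every $(\pi,(Q_e),\theta)$ is an interior point
for which $s$ is identifiable for almost every $(\delta,\pi_I)$. Fix one,
and let $P=\int p(r)\,d\mu_\theta$. Suppose that $s'$ gives the same
conditional distribution on nonconstant patterns, and let
$P'=\int p'(r)\,d\mu_{\theta'}$. Then $P=cP'+D$, with $c>0$ and $D$
diagonal. For $\delta_0$ near $1$ and $\pi_0$ near the uniform
distribution,
\[
\delta_0\diag(\pi_0)+(1-\delta_0)P=
\bigl(\delta_0\diag(\pi_0)+(1-\delta_0)D\bigr)+(1-\delta_0)cP',
\]
and the diagonal array in parentheses is non-negative. The right side is
therefore a distribution of the model on $T'$. Choosing $(\delta_0,\pi_0)$
so that the parameters on the left are identifiable gives
\eqref{eq:conclusion}.

Finally, if $\phi_{T'}(s')=\phi_T(s)$, then $P'=P$ by what we have just
shown. The nonconstant patterns give $\delta'=\delta$, and the constant
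patterns give $\delta'\pi_I'=\delta\pi_I$.
\end{proof}

\begin{cor}
For DNA, the conclusions of Theorem \ref{thm:main} hold with gamma rates,
or with discrete gamma rates in any fixed number $m\ge2$ of classes,
whenever $n\ge4$. With $m\ge2$ free rate classes they hold whenever
$n\ge4+\log_4(2m-2)$.
\end{cor}

\section{Scope of the Result}

The condition on the number of taxa is nearly necessary. If the dimension
\eqref{eq:dim} exceeds $\kappa^n-1$, the generic fibers of $\phi_T$ have
positive dimension, and by (R2) identifiability fails on a set of positive
measure. So for $d\ge1$ one needs $n>\log_\kappa d$, while
$4+\lceil\log_\kappa d\rceil$ taxa suffice. For GM+$\Gamma$+I on three DNA
sequences there are $56$ parameters and $63$ independent pattern
frequencies. Proposition \ref{prop:local} gives generic local
identifiability in this case, but we do not know whether global
identifiability holds.

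Some hypothesis like (R3) is needed as well. When $\mu$ is a point mass, the
model is the continuous-time form of GM+I, whose root parameters are not
identifiable. The hypothesis $\kappa\ge4$ covers nucleotides, amino acids,
and codons. We used it in Proposition \ref{prop:local} and Lemma
\ref{lem:indep}, and we leave the cases $\kappa=2,3$ open.

Because Theorem \ref{thm:main} allows every $\delta<1$ and every $\pi_I$, it
applies to models with no invariable sites, to models that set $\pi_I=\pi$,
and to data from which the constant sites have been removed. It does not
automatically apply to submodels that constrain the rate matrices, such as
GTR, since these have measure zero in our parameter space.

Finally, the proof does not describe the exceptional set, and it gives no
analog of the determinantal formulas of \cite{AR08}. It also indicates that
the root may be hard to estimate when edges are short. In the proof of
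Proposition \ref{prop:local}, the directions that redistribute change
between the two root edges are first detected at third order, with the
coefficient $m_3/m_2^2-1$, which is small when rates vary little. It would
be useful to know how many sites are needed to locate the root in practice.

\end{document}
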